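# The Price of Regular Blocks: How Many Sorts Align Queries and Keys?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based transformers such as HEPT obtain regular computation by sorting queries and keys separately and cutting both lists at the same ranks. The two lists drift apart, so nearby queries and keys may land in different blocks. We ask how many nested sorts are needed to remove this misalignment. For $n$ queries and $n$ keys drawn independently and uniformly from a $d$-dimensional cube, we determine the optimal block size after $m$ rounds of sorting by linear hashes. Up to factors polynomial in $m$ and the number of tables, it is $n^{1/(2m)}$ in the plane and $n^{1/(3\,\mathrm{Fib}_m)}$ in three dimensions, where $\mathrm{Fib}_m$ is the $m$-th Fibonacci number. A similar recurrence gives the exponent in every fixed dimension. Polylogarithmic block sizes and table counts therefore take $\Theta(\log n/\log\log n)$ rounds in the plane, but only $\Theta(\log\log n)$ rounds when $d\ge3$. For arbitrary hashes, the optimal exponent is $2^{-m}$ in every dimension. We also determine the optimal exponent for transport plans built from $m$ nested sorts, even when all directions and cuts are fitted to the data.

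## 1. Introduction

Attention over large point clouds is often local: each query has only a few relevant keys. Locality-sensitive hashing (LSH) can find these pairs. Miao et al. (2024) show that OR & AND LSH does so at near-linear cost, and they build the HEPT architecture on this analysis.

That analysis concerns buckets with geometric boundaries, whose populations vary. Hardware favors blocks whose sizes are fixed in advance. HEPT therefore sorts the queries, sorts the keys, and pairs equal ranges of ranks, as do several other methods (Daras et al., 2020; Zandieh et al., 2023; Han et al., 2024). Miao et al. observe that paired ranges can cover different regions, and call this *query-key misalignment*. They counter it with point coordinates that queries and keys share. Their error bounds do not include this effect.

Misalignment occurs even when queries and keys have the same distribution. In two independent samples, the ranks of a typical location differ by about $\sqrt n$, so much smaller blocks miss most relevant pairs. A natural response is to cut into large groups first and then sort again within each group. This keeps all tensor shapes fixed and needs no padding. We ask:

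> *How small can the blocks be after $m$ rounds of sorting, and how many rounds restore near-linear cost?*

We answer both questions with matching exponents. For linear hashes, cycling through the coordinates is optimal, provided that the numbers of groups follow a Fibonacci-type schedule. The main work is the lower bound, which allows a different direction and arbitrary group sizes at every node. It rests on a rigidity property of convex cells: a rank error moves a thin slab almost by a translation, which later sorts inherit.

## 2. Preliminaries

**Sorting Schemes.** A *scheme of depth $m$* is an ordered rooted tree with all leaves at depth $m$. Each node has a positive integer size. The root has size $n$, and the size of an internal node is the sum of its children's sizes. Each internal node also has a real-valued hash function.

To run the scheme, place $n$ points at the root. Each node sorts its points by hash value and passes consecutive groups of the prescribed sizes to its children. We run the scheme separately on the queries and on the keys. The queries and keys reaching one leaf form a *block*. The *block size* $B$ is the largest leaf size.

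**Hash Functions.** A scheme is *linear* if every hash has the form $x\mapsto u\cdot x$ with $u\ne0$, as in HEPT's base hash code. The direction $u$ may depend on the node. In a *general* scheme, a hash is any measurable function of the point and of an independent random label attached to it. Ties are broken at random.

A scheme is *oblivious* if it is chosen, possibly randomly, independently of the data. An OR construction with $T$ *tables* uses $T$ schemes. Oblivious tables are jointly independent of the data, but may depend on one another.

**Notation.** We fix $d\ge2$ and assume $n\ge3$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ unless stated otherwise. We write $|P|$ for volume, $\mathbb B$ for the Euclidean unit ball, and $\Delta P=P-P$.

## 3. Error-Computation Analysis for Regular Blocks

The analysis has three conclusions.

1. Linear hashes need blocks of size about $n^{\beta}$. The exponent decreases like $1/m$ in the plane and exponentially in $m$ when $d\ge3$.
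2. General hashes need blocks of size about $n^{2^{-m}}$.
3. The gap between the plane and higher dimensions persists for data-dependent linear hashes, when alignment is measured by transport cost.

### 3.1 Characterizing Misalignment

**Assumption 3.1 (Untied Queries and Keys).** The $n$ queries and $n$ keys are independent and uniform in $[0,L]^d$, where $L=n^{1/d}$. A query and a key are *near* if their distance is at most $s$, where $1\le s\le L$.

A query has $\asymp s^d$ near keys on average. For polylogarithmic $s$, this is the uniform example of local inductive bias in Miao et al. (2024), rescaled and with the two samples drawn separately.

**Definition 3.2 (Recall).** The *recall* is the expected number of near pairs that share a block in some table, divided by the expected number of near pairs.

For the kernel $\mathbf 1\{\|x-x'\|_2\le s\}$, the mean squared entrywise error is $\asymp(1-\text{recall})s^d/n$. Blocks of size about $B$ cost $\asymp TnB$ operations, and sorting costs $O(Tmn\log n)$.

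### 3.2 Error-Computation Tradeoff

Define
$$
y_j=0\quad(j\le0),\qquad y_j=1+y_{j-1}+\dots+y_{j-d+1}\quad(j\ge1).\tag{1}
$$
In particular, $y_j\ge y_{j-1}+1$ for $j\ge1$. For $m\ge d-1$, put
$$
y=y_{m-d+1},\qquad \beta=\frac1{d(1+y)},\qquad \gamma=\frac1{d(1+dy)}.
$$
Thus $1+y=m$ for $d=2$, and $1+y=\mathrm{Fib}_m$ for $d=3$.

**Theorem 3.3 (Linear Hashes).** *Let $m\ge d-1$ and $0<\theta\le1/2$.*

*(a) One deterministic linear scheme of depth $m$, whose leaf sizes differ by at most one, has recall at least $1-\theta$ with*
$$B\le C\,m\,s^d\,\theta^{-C}\,n^{\beta}.$$

*(b) If $T$ oblivious linear tables of depth $m$ and block size at most $B$ have recall at least $\theta$, then*
$$B\ge c\,s^{-d}\Big(\frac{\theta}{mT}\Big)^{C}n^{\beta}.$$

**Theorem 3.4 (General Hashes).** *Let $m\ge1$ and $0<\theta\le1/2$.*

*(a) One oblivious general scheme of depth $m$ has recall at least $1-\theta$ with $B\le Cms^d\theta^{-C}n^{2^{-m}}$.*

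*(b) If $T$ oblivious general tables of depth $m$ and block size at most $B$ have recall at least $\theta$, then $TB\ge c\,\theta\,n^{2^{-m}}$.*

The resulting exponents of $n$ are as follows.

| Rounds $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Linear, $d=2$ | 1/4 | 1/6 | 1/8 | 1/10 | 1/12 | 1/14 |
| Linear, $d=3$ | 1/3 | 1/6 | 1/9 | 1/15 | 1/24 | 1/39 |
| General | 1/4 | 1/8 | 1/16 | 1/32 | 1/64 | 1/128 |

**Data-Dependent Hashes.** A linear scheme with singleton leaves matches the queries to the keys. We call this a *sliced matching of depth $m$*, and its *cost* is the mean distance between matched points. Here the tree and all directions may depend on both samples. Queries and keys may even use different directions, provided that there are no ties.

**Theorem 3.5 (Sliced Matchings).** *Let $m\ge d-1$.*

*(a) Some deterministic scheme of depth $m$ has expected cost at most $C\sqrt m\,n^{\gamma}$.*

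*(b) With probability at least $1-1/n$, every sliced matching of depth $m$ satisfies*
$$1+\mathrm{cost}\ge c\,(m\log n)^{-C}n^{\gamma}.$$

All three theorems allow $m$ to grow with $n$. For $d\ge3$, let $\varphi_d\in(1,2)$ solve $x^{d-1}=x^{d-2}+\dots+x+1$. Thus $\varphi_3$ is the golden ratio.

**Corollary 3.6 (Number of Sorts).** *Fix $s\ge1$ and $p\ge2$. As $n\to\infty$, the least depth at which oblivious linear tables achieve recall $1/2$ with $B,T\le(\log n)^p$ is*
$$
\Theta\Big(\frac{\log n}{\log\log n}\Big)\quad(d=2),\qquad
\log_{\varphi_d}\Big(\frac{\log n}{\log\log n}\Big)+O(1)\quad(d\ge3).
$$
*The same holds for sliced matchings of expected cost at most $(\log n)^p$. The implicit constants may depend on $d,s,p$.*

## 4. Sorting Architectures

### 4.1 Coordinate Sorts with a Fibonacci Schedule

Number the coordinates $0,\dots,d-1$. In round $t=0,\dots,m-1$, sort by coordinate $t\bmod d$ and cut into $g_t$ groups. A node of size $N$ is cut at ranks $\lfloor jN/g_t\rfloor$. Put
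$$
r_t=g_tg_{t+d}g_{t+2d}\cdots,\qquad b=\frac n{r_0\cdots r_{d-1}},\qquad \nu_t=b\,r_t\cdots r_{t+d-1},
$$
where $g_t=1$ for $t\ge m$. By induction, each node at level $t$ has size $\lfloor\nu_t\rfloor$ or $\lceil\nu_t\rceil$.

The schedule is guided by the following intuition. The side cut in round $t$ is $r_t$ leaf lengths long, and its quantiles fluctuate by a fraction $\nu_t^{-1/2}$ of its length. Alignment therefore calls for $r_t^2\lesssim\nu_t$, that is,
$$r_t\lesssim b\,r_{t+1}\cdots r_{t+d-1}.$$
Taking logarithms gives (1). In the plane, the product has only one factor besides $b$, which explains the slow progress there.

Formally, given $G\ge1$ and $h\in\{y,y+1\}$, let $r_t$ be the largest power of two not exceeding $G^{\min(y_{m-t},h)}$. Set $g_t=r_t/r_{t+d}$, which is a positive integer. By (1), $r_t\le2^dG\,r_{t+1}\cdots r_{t+d-1}$. Hence
$$
r_t^2/\nu_t\le2^dG/b.\tag{2}
$$

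### 4.2 Absorbing Rank Errors with Fillers

General hashes allow a different approach. Divide the cube into subcubes of volume $b$, one for each leaf. A node *owns* the subcubes of its leaves. Mark each point independently as a *filler* with a small probability $\delta$.

At a node with $g$ children, a non-filler in a subcube owned by child $j$ receives hash value $j$. Every other point receives a fresh uniform value in $(1/2,g+1/2)$. We again cut at ranks $\lfloor jN/g\rfloor$. If each run of fillers is longer than the rank fluctuations, the cuts fall inside these runs, and all non-fillers reach the correct child.

## 5. Related Work

**Computational Regularity in Attention.** Reformer ties queries to keys (Kitaev et al., 2020). HEPT adds hashes of shared coordinates, and HEPTv2 hashes only these coordinates (Miao et al., 2026). Our model concerns locality in features that queries and keys do not share. We know of no earlier analysis of how this misalignment depends on sorting depth. For one round, Theorem 3.4 gives $TB\gtrsim\sqrt n$ at constant recall for all oblivious orders, including space-filling curves and concatenated LSH codes.

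**Matching by Sorting.** The order of the unrestricted matching cost in our scaling is $\sqrt{\log n}$ in the plane (Ajtai et al., 1984) and $1$ in higher dimensions. Our upper bounds use the idea of Ajtai et al. of summing displacement variances over successive cuts. Cycling through coordinates is familiar from $k$-d trees (Bentley, 1975), and multiway cuts from Sort-Tile-Recursive packing (Leutenegger et al., 1997).

Transport plans have been built from an optimized projection (Mahey et al., 2023), averages over projections (Liu et al., 2024), and recursive binary splits (Nurbekyan et al., 2020; Genest et al., 2025; Zhang et al., 2026). These constructions have depth one or about $\log n$. Theorem 3.5 gives the optimal exponent at every depth $m\ge d-1$, and its lower bound extends to averages of plans by linearity. At $m=d$, the rate in the unit cube is $n^{-1/(d+1)}$. This rate also appears in the upper bound of Backhoff et al. (2020) for adapted empirical measures.

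**Slack in Sorting.** Absorbing count fluctuations with spare capacity is an old idea, used for example in padded sorting (MacKenzie & Stout, 1991). Section 4.2 uses a fraction of the input as that capacity.

## 6. Conclusion

Cutting separately sorted lists into regular blocks has a polynomial price at every fixed depth, even for identically distributed queries and keys. We have determined its exponent and the depth needed to remove it.

The results concern independent uniform samples. They do not cover padded buckets, shared coordinates, or the pooled quantiles in HEPT's auxiliary codes, and they make no claim about trained models. For linear hashes with polynomially many tables, Theorem 3.4(b) still applies, but we have not determined the sharp tradeoff.

## A. Theoretical Results

We use three standard facts about convex bodies.

- **John's theorem.** An affine map puts $P$ in a position with $\mathbb B\subset P\subset d\mathbb B$.
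- **Brunn's theorem.** If $X$ is uniform in $P$ and $f$ is the density of $u\cdot X$, then $f^{1/(d-1)}$ is concave on its support. Consequently the distribution function is log-concave. If the support has length $R$, then $f\le d/R$ everywhere and $f\ge c/R$ on its middle half.
- **Cancellation.** For nonempty compact convex sets, $A+E\subset A'+E$ implies $A\subset A'$.

### A.1 The Cells of a Linear Scheme

Let $\operatorname{slab}(P,u,a,w)$ be the part of $P$ between the $a$-quantile and the $(a+w)$-quantile of $u\cdot X$. Its volume is $w|P|$.

Fix one of the two samples and a root-to-leaf path, with sizes $N_0,\dots,N_m$ and directions $u_t$. Suppose step $t$ keeps ranks $i_t+1,\dots,i_t+N_{t+1}$. The root's *cell* $P_0$ is the cube. The cell $P_{t+1}$ is the part of $P_t$ between the hyperplanes orthogonal to $u_t$ through the points of ranks $i_t$ and $i_t+N_{t+1}+1$. A missing rank is replaced by the corresponding supporting hyperplane. A node then holds exactly the sample points in the interior of its cell. Write
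$$P_{t+1}=\operatorname{slab}(P_t,u_t,a_t,w_t).$$

**Lemma A.1.** *For a deterministic scheme, the pairs $(a_t,w_t)$ are independent. The pair $(a_t,a_t+w_t)$ has the law of the order statistics of ranks $i_t$ and $i_t+N_{t+1}+1$ among $N_t$ uniform variables, where ranks $0$ and $N_t+1$ have values $0$ and $1$. Given $P_0,\dots,P_t$, the points at level $t$ are independent and uniform in $P_t$.*

*Proof.* Condition on which points reach the level-$t$ node and on the positions of all other points. These positions determine $P_0,\dots,P_t$, because the number of points discarded at each end in each round is prescribed. The only remaining constraint is that each point of the node lies in the interior of $P_t$. These points are therefore independent and uniform there. Their quantiles in direction $u_t$ are independent and uniform in $[0,1]$, regardless of the earlier cells. ∎

The standard formulas for uniform order statistics give
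$$
\mathbb Ew_t=\frac{N_{t+1}+1}{N_t+1},\qquad
\mathbb E\frac1{w_t}=\frac{N_t}{N_{t+1}},\qquad
\operatorname{Var}(a_t+\xi w_t)\le\frac1{N_t+1}\quad(0\le\xi\le1).\tag{3}
$$
In particular, $\mathbb E|P_t|\le N_t+1$ and $\mathbb E|P_t|^{-1}=1/N_t$.

Suppose step $t$ discards $i\ge1$ points below and $i'\ge1$ points above. Given $w_t$, the variable $a_t/(1-w_t)$ is $\operatorname{Beta}(i,i')$. Its density at $p$ is
$$(i+i'-1)\Pr[\operatorname{Bin}(i+i'-2,p)=i-1]\le C\sqrt{N_t/(p(1-p))}.$$
Thus the conditional density of $a_t$ at $a$ is at most
$$
C\sqrt{\frac{N_t}{a(1-a-w_t)}}.\tag{4}
$$

### A.2 The Geometry of Slabs

Fix $0<\varepsilon\le1/2$. A slab is *central* if $[a,a+w]$ meets $[\varepsilon,1-\varepsilon]$. Put $M=\varepsilon^{-C_0}$. We take $C_0=C_0(d)$ large enough that $M$ exceeds the finitely many expressions $C\varepsilon^{-C}$ arising below, whose constants do not depend on $C_0$.

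For each pair $(P,u)$, fix a John position of $P$. In that position we again write $u$ for the unit normal of the slabs, and call $u\cdot x$ the *height* of $x$. Let $e$ be the vector in the original coordinates that corresponds to this unit vector. A slab $S$ has a height interval $[\tau_0,\tau_1]$ and *thickness* $\sigma=\tau_1-\tau_0$, both measured in John position.

**Lemma A.2.** *There is $\rho=c\varepsilon$ such that, in John position, every central slab $S$ contains a point $z$ with $z+\rho\mathbb B\subset P$. In the original coordinates,*
$$
e\in\Delta P,\qquad \sigma e\in\frac C\varepsilon\Delta S,\qquad
\Delta P\subset2d[-e,e]+\frac C\varepsilon\Delta S.\tag{5}
$$

*Proof.* Work in John position. Choose $\tau\in[\tau_0,\tau_1]$ whose quantile lies in $[\varepsilon,1-\varepsilon]$. By symmetry assume $\tau\ge0$. Let $x$ be a highest point of $P$, with height $\tau^*\le d$. The height density is at most $C$, so $\tau^*-\tau\ge c\varepsilon$. For $z=(\tau/\tau^*)x$, convexity gives $z+(1-\tau/\tau^*)\mathbb B\subset P$.

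It follows that $S$ contains a horizontal disc of radius $\rho$ and a vertical segment of length $\min(\sigma,\rho)\ge c\varepsilon\sigma$. Together with $2\mathbb B\subset\Delta P\subset2d\mathbb B$, this proves (5). ∎

The next lemma replaces the side lengths of Section 4.1 by diameters.

**Lemma A.3.** *Let $P_0=[0,L]^d$, and let $P_{t+1}$ be a central slab of $P_t$ for $t<m$. Put $P_t=P_m$ for $t>m$. Let $R_t$ be the diameter of $P_t$ in a norm with unit ball $D$. Then*
$$
|P_t|\le M|D|\,R_tR_{t+1}\cdots R_{t+d-1},\qquad L\le M\operatorname{diam}_2(D)\,R_{d-1}.
$$

*Proof.* Let $e_t$ be the vector associated with $(P_t,u_t)$, and set $e_t=0$ for $t\ge m$. Put $R=R_{t+d-1}$. Applying (5) $d-1$ times gives
$$
\Delta P_t\subset C\varepsilon^{1-d}\Big(RD+\sum_{j=t}^{t+d-2}[-e_j,e_j]\Big).
$$
Since $e_j\in R_jD$ and $R_j\ge R$, the $j$-th segment is covered by at most $3R_j/R$ translates of $RD$. The set in parentheses is therefore covered by at most $\prod_j(3R_j/R)$ translates of $dRD$. This proves the volume bound.

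For the second bound, take $t=0$ and project onto a unit vector orthogonal to $e_0,\dots,e_{d-2}$. The cube has width at least $L$ in that direction. ∎

Write $P'\approx_\eta P$ if each of $P,P'$ is contained in the other plus $\eta\Delta P$. Call a central slab *thin* if $\sigma\le\rho/4$.

**Lemma A.4 (Rigidity).** *Let $S=\operatorname{slab}(P,u,a,w)$ be central, and let $0<\eta\le1/M$. Suppose that one of the following holds:*

1. *$S'=\operatorname{slab}(P',u,a,w)$ for a convex body $P'\approx_\eta P$;*
2. *$S$ is thin, and $S'=\operatorname{slab}(P,u,a',w)$ with $|a'-a|=\eta$.*

*Then $S'-\lambda e\approx_{M\eta}S$ for some $|\lambda|\le M\eta$. In case 2, also $|\lambda|\ge c\eta$. Moreover, every thin slab satisfies $a,\,1-a-w\ge1/M$.*

*Proof.* Work in John position, and put $\eta_1=2d\eta$. In case 2, set $P'=P$. The Hausdorff distance between $P$ and $P'$ is at most $\eta_1$, so cancellation gives
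$$(1-\eta_1)P\subset P'\subset(1+\eta_1)P.\tag{6}$$
Let $[\tau_0',\tau_1']$ be the height interval of $S'$.

**1. The cutting heights move by at most $\zeta=C\varepsilon^{1-d}\eta$.** In case 1, let $F,\widetilde F$ be the height distribution functions of $P,P'$. Put $\chi=((1+\eta_1)/(1-\eta_1))^d=1+O(\eta)$. By (6),
$$
\widetilde F((1+\eta_1)\tau)\le\chi F(\tau),\qquad \widetilde F((1-\eta_1)\tau)\ge F(\tau)/\chi.
$$
Since $\log F$ is concave and $F(d)=1$, its slope is at least $\log(4/3)/(2d)$ wherever $0<F\le3/4$. If $F(\tau)=p\in(0,1/2]$, it follows that
$$F(\tau-C\eta)<p/\chi,\qquad F(\tau+C\eta)>\chi p.$$
The two $p$-quantiles thus differ by $O(\eta)$. For $p=0$ this follows from (6), and for $p>1/2$ we reverse $u$.

For a thin slab, the ball $z+\rho\mathbb B$ shows that the height density is at least $c\rho^{d-1}$ on $[\tau_0-\rho/4,\tau_1+\rho/4]$. This gives $a,1-a-w\ge c\rho^d\ge1/M$, and it bounds both movements in case 2 by $\zeta$. Since the density is at most $C$, both movements are also at least $c\eta$.

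**2. Comparing the slabs.** Set $\lambda=\tau_0'-\tau_0$, $\mu=(\tau_1'-\tau_0')/\sigma$ and $\kappa=(\zeta+\eta_1)/\rho\le1/2$. Define
$$
\Psi x=x+\big(\lambda+(\mu-1)(u\cdot x-\tau_0)\big)u,\qquad \Gamma x=(1-\kappa)x+\kappa z.
$$
The affine map $\Psi$ has determinant $\mu$. It maps the strip of heights $[\tau_0,\tau_1]$ onto the strip of heights $[\tau_0',\tau_1']$, moving each of its points by at most $\zeta$. We claim that
$$\Psi\Gamma S\subset S',\qquad \Gamma\Psi^{-1}S'\subset S.\tag{7}$$

The heights are correct in both inclusions. If $x\in S$, then $\Gamma x+\kappa\rho\mathbb B\subset P$. Hence $\Psi\Gamma x+\eta_1\mathbb B\subset P\subset P'+\eta_1\mathbb B$, and cancellation gives $\Psi\Gamma x\in P'$. If $x\in\Psi^{-1}S'$, write $x=p+v$ with $p\in P$ and $\|v\|_2\le\kappa\rho$. Then
$$\Gamma x=(1-\kappa)p+\kappa\big(z+(1-\kappa)v/\kappa\big)\in P.$$
This proves (7).

**3. The comparison is almost a translation.** Taking volumes in (7) gives
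$$\mu(1-\kappa)^d\le|S'|/|S|\le\mu(1-\kappa)^{-d}.$$
Also $|S'|/|S|=|P'|/|P|=1+O(\eta)$. Hence $|\mu-1|\le C\kappa$. By (5), every $x$ in the first strip satisfies
$$\Psi x-x-\lambda u\in(C\kappa/\varepsilon)\Delta S.$$
Furthermore, $x-\Gamma x\in2\kappa\Delta S$ whenever $\Gamma x\in S$. Combining these two facts with (7) proves both inclusions in $S'-\lambda u\approx_{M\eta}S$. ∎

**Lemma A.5.** *For a convex body $P$, put $D=\Delta P+s\mathbb B$. Then $\operatorname{diam}_2(D)\le C|D|$, and for every $x$,*
$$|P\cap(x+s\mathbb B)|/|P|\le Cs^d/|D|.$$

*Proof.* The first claim holds because $D$ is convex and contains $\mathbb B$. For the second, let $\alpha_i$ be the semiaxes of the John ellipsoid of $P$. Then $|P|\ge c\prod_i\alpha_i$, while
$$|P\cap(x+s\mathbb B)|\le C\prod_i\min(\alpha_i,s),\qquad |D|\le C\prod_i\max(\alpha_i,s).$$
Multiply the last two bounds. ∎

### A.3 Proof of Theorem 3.3

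**Lemma A.6.** *Consider the scheme of Section 4.1 with $b\ge1$. Side $i$ of any leaf cell has mean length $\ell_i\asymp L/r_i$. Its endpoints have variance at most $Cm(G/b)\ell_i^2$.*

*Proof.* By (3), $g_t\mathbb Ew_t=\exp(O(1/\nu_{t+1}))$, and this quantity equals $1$ when $g_t=1$. Over the rounds with $g_t\ge2$, the sum of $1/\nu_{t+1}$ is at most $2$. Any product of these factors is therefore $\asymp1$. By independence, $\ell_i\asymp L/r_i$. Likewise, the mean length of side $i$ before a round $t\equiv i\pmod d$ is $\asymp r_t\ell_i$.

An endpoint equals $LY_i$, where $Y_t=a_t+w_tY_{t+d}$ and the recursion ends with $0$ or $1$. The variable $Y_{t+d}\in[0,1]$ is independent of $(a_t,w_t)$. Conditioning on it and using (3),
$$\operatorname{Var}Y_t\le1/\nu_t+(\mathbb Ew_t)^2\operatorname{Var}Y_{t+d}.$$
Iterating gives $\operatorname{Var}(LY_i)\le C\ell_i^2\sum_{t<m}r_t^2/\nu_t$. Now apply (2). ∎

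**Upper bound.** Put $K=m^{1/d}s\theta^{-2}$. If $K>L$, a single block suffices. Otherwise take $h=y+1$ and $G=(L/K)^{1/(y+1)}\le n^\beta$. Then $r_0,\dots,r_{d-2}$ are within a factor two of $G^{y+1}$, and $r_{d-1}$ is within a factor two of $G^y$. Hence
$$K^dG\le b\le2^dK^dG,$$
which gives the required block size.

By Lemma A.6, $\ell_i\ge cK$, so $s\le C\theta\ell_i$, and the endpoint variances are at most $C\theta^4\ell_i^2$. Fix a leaf and put $v=\prod_i\ell_i$. With probability at least $1-C\theta$, every endpoint of its query cell and key cell is within $\theta\ell_i$ of its mean.

On this event, both cells have volume at most $(1+C\theta)v$. The points $x$ of the query cell for which $x+s\mathbb B$ lies in the key cell fill a volume of at least $(1-C\theta)v$. Also $v=\mathbb E|P_m|\le N_m+1\le(1+C\theta)N_m$. By Lemma A.1, the expected number of near pairs in the block is at least $(1-C\theta)N_m|s\mathbb B|$.

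The expected total number of near pairs is at most $n|s\mathbb B|$. Summing over leaves gives recall at least $1-C\theta$. Replacing $\theta$ by $\theta/C$ proves (a).

**Lower bound.** Fix a deterministic linear scheme. Put
$$V=MBs^d,\qquad Z=M^{20}V,$$
and suppose $Z\le n^\beta$. We show that a uniformly chosen query has a near key in its block with probability at most $8m\varepsilon$.

Let $x$ be the position of this query and $J$ its leaf. The pair $(x,J)$ is independent of the keys. Let $P_0,\dots,P_m$ be the *key* cells on the path to $J$, and put $D=\Delta P_m+s\mathbb B$.

**1. Removing atypical paths.** Call the path *good* if all its slabs are central and $\varepsilon N_t\le|P_t|\le N_t/\varepsilon$ for all $t$. By (3) and Markov's inequality, the volume conditions fail with probability at most $3m\varepsilon$.

Given the keys, $J$ is distributed in proportion to leaf size, as is the leaf of a uniformly chosen key. By Lemma A.1, the quantile of such a key in its level-$t$ cell is uniform, and it lies in $[a_t,a_t+w_t]$. Thus each slab is noncentral with probability at most $2\varepsilon$. The path is good except with probability $5m\varepsilon$.

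Given the cells, if $|D|>V$, Lemmas A.1 and A.5 bound the probability of a near key in the block by $CBs^d/V\le\varepsilon$. It remains to bound the probability of
$$\mathcal E=\{\text{the path is good},\ |D|\le V,\ \operatorname{dist}(x,P_m)\le s\}.$$

**2. Finding an unstable round.** Assume $\mathcal E$, and let $R_t$ be the diameter of $P_t$ in the norm $\|\cdot\|_D$. Then $R_t\le1$ for $t\ge m$. Since $L\ge Z^{1+y}$, Lemmas A.3 and A.5 give
$$R_{d-1}\ge L/(M^2V)>Z^y.$$
There is therefore a largest index $t$ with $R_t>Z^{y_{m-t}}$, and $t<m$. Call it *critical*. Since the sequence in (1) increases by at least one at each positive index,
$$R_t\ge Z^{m-t},\qquad R_j\le Z^{-(j-t)}R_t\quad(t<j\le m).\tag{8}$$

Lemma A.3, the maximality of $t$, and (1) give
$$\varepsilon N_t\le|P_t|\le MVR_tZ^{y_{m-t}-1}\le MVR_t^2/Z.$$
In the other direction, put $P_m$ in John position. As $\Delta P_m\subset D$, the body $P_t$ then contains $\mathbb B$ and a point at distance at least $R_t$ from the origin. Thus $|P_t|/|P_m|\ge cR_t$. In the original coordinates, $N_t\ge\varepsilon|P_t|$ and $|P_m|\ge\varepsilon$, so $N_t\ge c\varepsilon^2R_t$. These estimates and (8) yield
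$$\sqrt{N_t}\le M^{-9}R_t,\qquad N_t\ge M^{16(m-t)}.\tag{9}$$

Finally, (5) gives $R_t\le2d\|e_t\|_D+(C/\varepsilon)R_{t+1}$ and $\sigma\|e_t\|_D\le(C/\varepsilon)R_{t+1}$. By (8),
$$\|e_t\|_D\ge R_t/(4d),\qquad \sigma\le C/(\varepsilon Z)\le\rho/4.\tag{10}$$
In particular, the slab in the critical round is thin.

**3. Varying one quantile.** Fix $x$, $J$ and an index $t<m$. By (3), the inequality
$$|a_t-\mathbb Ea_t|\le(\varepsilon N_t)^{-1/2}\tag{11}$$
fails with probability at most $\varepsilon$. Condition on all the variables $a_j,w_j$ except $a_t$. Let $A$ be the set of possible values of $a_t$ for which $\mathcal E$ holds, $t$ is critical, and (11) holds.

Suppose $a\in A$, and use $P_j,e_j,D,R_j$ for the objects associated with $a$. Take another value $a'\in A$, with cells $P_j'$, and put $\eta=|a'-a|$. By (9) and (11), $M^{m-t}\eta\le1$.

Apply case 2 of Lemma A.4 in round $t$, and case 1 in each later round. Taking slabs commutes with translation, and the approximation parameter at level $j>t$ is $M^{j-t}\eta$. We obtain
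$$P_m'-v\approx_1P_m,\qquad v=\sum_{j=t}^{m-1}\lambda_je_j,$$
with $|\lambda_t|\ge c\eta$ and $|\lambda_j|\le M^{j-t+1}\eta$. Since $\|e_j\|_D\le R_j$, (8) and (10) imply
$$\|v\|_D\ge\eta R_t\Big(\frac c{4d}-\sum_{i\ge1}M^{i+1}Z^{-i}\Big)\ge c'\eta R_t.$$

Both $P_m$ and $P_m'$ come within distance $s$ of $x$. Hence $v\in2\Delta P_m+2s\mathbb B=2D$, and $\eta\le C/R_t$. So $A$ lies in an interval of length $C/R_t$.

Every value in $A$ gives a thin slab, so $a_t,1-a_t-w_t\ge1/M$ on $A$. In particular, step $t$ discards points at both ends. By (4) and (9), the conditional probability of $A$ is at most
$$CM\sqrt{N_t}/R_t\le CM^{-8}\le\varepsilon.$$
Summing over $t$ gives $\Pr(\mathcal E)\le2m\varepsilon$. Together with Step 1, this proves the bound $8m\varepsilon$.

**4. Combining the tables.** Condition on the $T$ schemes. A uniformly chosen query has a near key in any of its blocks with probability at most $8Tm\varepsilon$. Its total number $X$ of near keys satisfies $\mathbb EX\ge cs^d$ and $\mathbb EX^2\le Cs^{2d}$. By Cauchy–Schwarz, the recall is at most $C\sqrt{Tm\varepsilon}$.

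For $\varepsilon=c\theta^2/(mT)$ with small $c$, this is less than $\theta$. Recall at least $\theta$ therefore forces $M^{21}Bs^d=Z>n^\beta$, which proves (b). ∎

### A.4 Proof of Theorem 3.4

**Upper bound.** Use Section 4.2 with $\delta=c\theta^2$. Put $b_0=ms^d\delta^{-2d}n^{2^{-m}}$. If $b_0>n$, use one block. Otherwise choose $b\in[b_0,2^db_0]$ so that $n/b$ is a power of $2^d$. Set
$$k=\lceil2^{-m}\log_2n\rceil,\qquad \nu_t=\min\{n,\ b\,2^{k(2^{m-t}-1)}\},\qquad g_t=\nu_t/\nu_{t+1}.$$
Then $\nu_0=n$, $\nu_m=b$, each $g_t$ is an integer, and
$$\nu_t/\nu_{t+1}^2\le2^k/b\le2\delta^3/m.$$

Call a node *clean* if its non-fillers are exactly the non-fillers in the subcubes it owns. The root is clean. At a level-$t$ node, let $W_j$ count the non-fillers in the subcubes of its first $j$ children. This variable has mean $(1-\delta)j\nu_{t+1}$ and variance at most $\nu_t$. A clean node has $N_t-W_{g_t}$ fillers, and their hash values are fresh and independent.

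For $1\le j<g_t$, consider the numbers of points with hash value at most $j$ and less than $j+1$. On the event that the node is clean, they equal
$$(j-\delta/2)\nu_{t+1}\quad\text{and}\quad(j+\delta/2)\nu_{t+1},$$
up to errors whose second moments, restricted to this event, are $O(\nu_t)$. The $j$-th cut has rank $j\nu_{t+1}+O(1)$. By Chebyshev's inequality, the probability that the node is clean but this cut misses its run of fillers is at most $C\nu_t/(\delta\nu_{t+1})^2\le C\delta/m$. Each leaf is therefore clean in both samples with probability at least $1-C\delta$.

The subcubes have side at least $s/\delta$. Pairs that involve a filler or straddle two subcubes thus reduce recall by $O(\delta)$. The number of near pairs within a subcube has second moment $O(b^2s^{2d})$. By Cauchy–Schwarz, unclean leaves reduce recall by $O(\sqrt\delta)$. This proves (a).

**Lower bound.** Fix a scheme, and fix the position and label of one key. Condition as in Lemma A.1, with cells now taken in the space of positions and labels. If this key reaches a node of size $N$, its conditional rank there is $1+\operatorname{Bin}(N-1,p)$ for some $p$. By Stirling's formula, rank $j$ has probability at most
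$$\omega_j=C/\sqrt{\min(j,N+1-j)}.$$
The average of the $\omega_j$ is at most $C_1/\sqrt N$ for an absolute constant $C_1\ge1$.

Give the edge to each child the weight $\min(1,\sum_j\omega_j)$, where $j$ ranges over that child's ranks. The probability of reaching a leaf is at most the product of the weights on its path. For a node of size $N$ and height $i$, let $\Phi$ be the average of these products over its descending paths, weighted by leaf size. We claim that
$$\Phi\le C_1^2B\,(C_1^2N)^{-2^{-i}}.$$

For a leaf, this says $1\le B/N$. For the inductive step, put $\alpha=2^{-(i-1)}\le1$. A child of size $N'$, over whose ranks the mean of $\omega_j$ is $\bar\omega$, has edge weight at most $(N'\bar\omega)^\alpha$. Jensen's inequality gives
$$
\Phi\le C_1^{2-2\alpha}B\sum_{\text{children}}\frac{N'}N\bar\omega^\alpha
\le C_1^{2-2\alpha}B\Big(\frac{C_1}{\sqrt N}\Big)^\alpha
=C_1^2B\,(C_1^2N)^{-\alpha/2}.
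$$

Queries are independent of keys. Integrating over the position of a key near each query shows that one table captures at most $n|s\mathbb B|\,\Phi(\text{root})$ near pairs in expectation. Its recall is thus at most $CBn^{-2^{-m}}$. Summing over the tables proves (b). ∎

### A.5 Proof of Theorem 3.5

**Upper bound.** In Section 4.1, take $h=y$ and $G=n^{1/(1+dy)}$. Then $r_0=\dots=r_{d-1}$ and $G\le b\le2^dG$. Lemma A.6 gives $\ell_i\asymp n^\gamma$ and endpoint variances $O(mn^{2\gamma})$. The union of a leaf's query cell and key cell therefore has expected diameter $O(\sqrt m\,n^\gamma)$. Cutting into singletons in the last round matches points within these blocks, which proves (a).

**Lower bound.** Put $H=\lceil C_1m\log n\rceil$ for a large constant $C_1$. We may assume $n\ge H^5$, since otherwise the claim is trivial.

**1. Counting points in all possible cells.** Let $\mathcal P$ consist of the intersections of the cube with at most $2m+1$ halfspaces. Round the unit normals to precision $n^{-C}$, and round the offsets inward and outward. This gives a deterministic family of $n^{Cm}$ pairs of convex sets such that each $P\in\mathcal P$ satisfies
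$$P^-\subset P\subset P^+,\qquad|P^+\setminus P^-|\le1$$
for some pair.

By Chernoff's inequality and a union bound, with probability at least $1-1/(2n)$, each set $A$ of the form $P^-$, $P^+$ or $P^+\setminus P^-$ contains between $|A|/2-H$ and $2|A|+H$ queries. On this event, any $P\in\mathcal P$ with $N\ge H^3$ queries in its interior satisfies
$$N/4\le|P^-|\le|P|\le4N.\tag{12}$$

**2. A transport bound in all possible cells.** Fix $P^-$ with volume $v\ge H^3/4$ and Euclidean diameter $R$. Project onto the direction of a diameter, and divide the middle half of the projected interval into $H$ equal intervals. Let $f_i(x)$ be the distance from the projection of $x$ to the complement of interval $i$. Every signed sum $\sum_i\pm f_i$ is $1$-Lipschitz and bounded by $R/H$.

Let $X_i$ be the sum of $f_i$ over the queries in $P^-$. By Brunn's theorem and Chernoff's inequality, each of the $H$ pieces of $P^-$ contains at least $cv/H$ queries, except with probability $He^{-cv/H}$. Given these counts, the $X_i$ are independent. Each is a sum of i.i.d. terms bounded by $R/H$ and with variance at least $c(R/H)^2$.

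The Berry–Esseen theorem now gives, for any fixed $\xi_i$ and a small enough constant $c$,
$$\Pr\Big[|X_i-\xi_i|\le c\frac RH\sqrt{\frac vH}\ \Big|\ \text{counts}\Big]\le\frac1{100}.$$
This happens for at least half of the indices with probability at most $2^H10^{-H}$. Hence, except with probability $e^{-H}$,
$$\sum_i|X_i-\xi_i|\ge cR\sqrt{v/H}.\tag{13}$$

Condition on the keys. At most $n^{Cm}$ subsets $\mathcal K$ of them are cut out by $2m$ halfspaces. With probability at least $1-1/(2n)$, (13) holds for all $P^-$ as above and all such $\mathcal K$, with $\xi_i=\sum_{k\in\mathcal K}f_i(k)$.

Assume both high-probability events. Consider a node of any sliced matching, with query cell $P$ and size $N\ge H^3$. At most $H+2$ of its queries lie outside $P^-$. Testing the matching against a signed sum of the $f_i$ shows that the total cost within the node is at least
$$cR\sqrt{N/H}-CR\ge c'R\sqrt{N/H}.$$
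Since $P^-$ contains at least half the volume of $P$, the density bound in Brunn's theorem gives $R\ge\operatorname{diam}_2(P)/(2d)$. Therefore
$$\operatorname{diam}_2(P)\le C\sqrt{HN}\cdot(\text{mean cost within the node}).\tag{14}$$
The same argument applies to a union of consecutive siblings.

**3. Selecting a path.** Fix a sliced matching and put $\Lambda=1+\mathrm{cost}$. Call a node *large* if its size is at least $H^5$. At each large node, consider the maximal runs of consecutive children that are not large. Discard runs of total size less than $H^3$. Greedily divide each other run into consecutive *bundles* of total size between $H^3$ and $3H^5$, and treat the bundles as leaves.

A large node of size $N$ discards at most $(N/H^5+1)H^3\le2N/H^2$ queries. The total discarded fraction is at most $2m/H^2\le1/10$.

Take $\varepsilon=c/m$. Every noncentral slab of a large node's cell $P$ lies in one of two caps of volume $\varepsilon|P|$. By Step 1, these caps contain at most $C(\varepsilon N+H)$ queries. Thus at most one tenth of the queries pass through a noncentral slab. By Markov's inequality at each level, at most one tenth pass through a node or bundle of mean cost greater than $10(m+1)\Lambda$.

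Some query avoids all three exceptions. Its cells $P_0,\dots,P_{m'}$, with $m'\le m$, form a chain of central slabs ending in a bundle.

**4. Solving the recurrence.** Let $D=H^{C_2}\Lambda\mathbb B$ for a large constant $C_2$, and let $R_t$ be the diameter of $P_t$ in this norm. By (12), (14), and the bound on bundle sizes,
$$R_t^2\le|P_t|,\qquad R_{m'}\le1.$$
Lemma A.3 gives $R_t\le Z\,R_{t+1}\cdots R_{t+d-1}$, where $Z=M|D|$ satisfies $1\le Z\le H^C\Lambda^d$. Backward induction using (1) yields $R_t\le Z^{y_{m'-t}}$. In particular, $R_{d-1}\le Z^y$. The second part of Lemma A.3 now gives
$$n^{1/d}=L\le M\operatorname{diam}_2(D)\,Z^y\le(H^C\Lambda)^{1+dy}.$$
Hence $\Lambda\ge H^{-C}n^\gamma$, which proves (b). ∎

### A.6 Proof of Corollary 3.6

For $d=2$, we have $1+y=m$. For $d\ge3$, the sequence $y_j+1/(d-2)$ satisfies the homogeneous form of (1) and has positive initial values. Comparing it with multiples of $\varphi_d^j$ shows that $1+y\asymp\varphi_d^m$.

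Both $\beta$ and $\gamma$ are $\asymp1/(1+y)$. For $d-1\le m\le\log n$, the lower bounds of Theorems 3.3 and 3.5 show that either task requires
$$1+y\ge c\log n/\log\log n,$$
with $c$ now depending on $d,s,p$. Smaller depths are included by adding rounds with one child.

Conversely, take the least $m$ with $1+y\ge\log n/\log\log n$. Then $m\le\log n$ and $n^\beta,n^\gamma\le\sqrt{\log n}$ for large $n$. The upper bounds give block size and expected cost at most $(\log n)^2$. Solving for $m$ in the two conditions on $1+y$ completes the proof. ∎
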